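# Efficient estimators for semiparametric skew-normal distributions and the threshold for uniform inference

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An estimator of location and scatter is proposed for semiparametric skew-normal distributions of any fixed dimension $d$. It needs neither starting values nor sample splitting, and it is efficient at every measurable skewing function other than the constant $1/2$, where no regular estimator exists. We also determine how near to normality uniform inference remains possible. Suppose that the standardized selection bias is at least $c(\log n)^{-1/2}$, and let $c_1=\pi/2$ and $c_d=(\pi^2+2)^{1/2}/2$ for $d\geqslant2$. If $c>c_d$, the estimator is uniformly asymptotically normal, it is uniformly efficient under a Sobolev bound on the skewing function, and the minimax error for location is $n^{-1/2+1/(4c^2)+o(1)}$. If $c<c_d$, the minimax error is $\{\pi/2+o(1)\}(\log n)^{-1/2}$.

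*Some key words*: Efficient score; Hermite expansion; Minimax constant; Multiple roots; Selection bias; Semiparametric model.

## 1. INTRODUCTION

The skew-normal law of Azzalini (1985) multiplies a normal density by a factor of prescribed form. Leaving that factor unspecified gives the semiparametric skew-normal distributions (Wang et al., 2004; Genton & Loperfido, 2005), whose densities are

$$f(x)=(\det\Sigma)^{-1/2}\phi(y)\{1+s(y)\},\qquad y=\Sigma^{-1/2}(x-\xi),\quad x\in\mathbb R^d. \tag{1}$$

Here $\phi$ is the standard normal density in the dimension of its argument, and $s$ is any measurable odd function with $|s|\leqslant1$. The usual skewing function is $(1+s)/2$; the letter $\pi$ is reserved for the number.

The model describes draws from a $N(\xi,\Sigma)$ population that are retained with probability $\{1+s(y)\}/2$. The aim is to recover $(\xi,\Sigma)$ from independent retained observations $X_1,\ldots,X_n$. Put $Y=\Sigma^{-1/2}(X-\xi)$, and let $N$ be a standard normal vector. We call $u=E(Y)$ the standardized selection bias. Inference rests on the invariance property (Azzalini & Capitanio, 2014, Proposition 1.4):

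$$h(Y)\text{ and }h(N)\text{ have the same distribution whenever }h\text{ is even}. \tag{2}$$

Ma et al. (2005) derived the efficient score and locally efficient estimating equations. Ma & Hart (2007, Proposition 2) reached the efficiency bound by inserting a kernel estimator of the skewing function. Their result is for $d=1$ and a fixed $s$ with bounded first and second derivatives. It uses sample splitting, root-$n$ consistent starting values and further regularity conditions that are left unspecified.

The need for starting values matters, because estimating equations based on (2) often have several roots. Other estimators based on (2) were developed by Azzalini et al. (2010) and Potgieter & Genton (2013). Practical rules for choosing among solutions are discussed by Azzalini & Capitanio (2014, §7.2.2) and Potgieter (2017). Ma et al. (2013) treat the larger model in which the symmetric population density is also unknown. We know of no earlier result for (1) that gives efficiency without smoothness, or that determines where inference is uniform in $s$.

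This article does both, in every fixed dimension. Our estimator is efficient under the sole condition that $s$ does not vanish almost everywhere, and this condition is necessary. Its normal approximation and confidence ellipsoids are valid uniformly over all measurable $s$ with $|u|\geqslant c(\log n)^{-1/2}$, provided that $c$ exceeds

$$c_d=\begin{cases}\pi/2,&d=1,\\ (\pi^2+2)^{1/2}/2,&d\geqslant2.\end{cases}$$

For $c<c_d$, no estimator has a uniform polynomial rate, even when the skewing functions are required to be smooth. We find the exact minimax constant below the threshold and the exact minimax exponent above it.

Slow rates are known in two neighbouring problems. Parametric skew-symmetric families can have singular information at symmetry, leading to rates such as $n^{-1/6}$ and $n^{-1/8}$ (Hallin & Ley, 2014). The order $(\log n)^{-1/2}$ arises for a normal mean when the retention probability is bounded away from zero but otherwise arbitrary (T. Ma et al., 2024; Verchand et al., 2026). Those models lack the symmetry constraint in (1), so their lower bounds do not apply here.

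Our construction uses two classical ideas: inversion of a goodness-of-fit test, and a one-step correction with an estimated score (Bickel, 1982). The score is estimated from a growing number of moments, in the spirit of Newey (1988).

## 2. ONE-STEP ESTIMATOR FROM THE FARTHEST PLAUSIBLE CENTRE

By (2), $E\cos\{t^{\mathrm T}(X-\xi)\}=\exp(-t^{\mathrm T}\Sigma t/2)$, an identity exploited by Potgieter & Genton (2013). It implies that (1) is identifiable. If $\xi'\ne\xi$ were a second centre, a frequency with $t^{\mathrm T}(\xi-\xi')=\pi$ would make the two cosines negatives of each other, although both have positive means. Then $\Sigma=E\{(X-\xi)^{\otimes2}\}$ is determined too, where $a^{\otimes2}=aa^{\mathrm T}$. For nearby centres this argument uses exponentially small quantities, so a finite sample may leave several centres plausible.

Let $\bar X$ be the sample mean and $\Sigma_n(x)=n^{-1}\sum_i(X_i-x)^{\otimes2}$. Put $S=\Sigma_n(\bar X)$ and $Z_i=S^{-1/2}(X_i-\bar X)$. For $\theta\in\mathbb R^d$ and a unit vector $t$, let $H_n(x;\theta,t)$ be the proportion of the ratios

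$$|t^{\mathrm T}(Z_i-\theta)|\big/\{1+(t^{\mathrm T}\theta)^2\}^{1/2}\qquad(i=1,\ldots,n) \tag{3}$$

that exceed $x$. With $H(x)=\mathrm{pr}(|N_1|>x)$, define the set of plausible centres

$$\Theta_n=\Big\{\theta:\ |\theta|\leqslant2,\ \sup_{|t|=1,\,x\geqslant0}\big|H_n(x;\theta,t)^{1/2}-H(x)^{1/2}\big|\leqslant n^{-1/2}\log n\Big\}. \tag{4}$$

The square roots make the comparison sensitive in the tails. The supremum is continuous in $\theta$ and the data, so $\Theta_n$ is compact and the choices below can be made measurably. If $\Theta_n$ is empty, replace it by $\{0\}$.

To describe the score, write $\langle p,q\rangle=E\{p(N)q(N)\}$, with norm $\|\cdot\|$. Euclidean and operator norms are denoted by $|\cdot|$, and $I$ is the identity matrix. Let $h_k$ be the orthonormal Hermite polynomials, indexed by multi-indices $k$. Let $s_l$ be the component of $s$ of total degree $l$. Only odd degrees occur, and $s_1(y)=u^{\mathrm T}y$.

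Define $Dp=yp-\nabla p$. Its coordinate $D_j$ is the adjoint of $\partial_j$ and raises the Hermite degree by one. The relation $\partial_iD_j-D_j\partial_i=1_{\{i=j\}}$ gives

$$\Gamma_l=\langle Ds_l,(Ds_l)^{\mathrm T}\rangle=\|s_l\|^2I+\langle\nabla s_l,(\nabla s_l)^{\mathrm T}\rangle,\qquad \|s_l\|^2I\leqslant\Gamma_l\leqslant(l+1)\|s_l\|^2I. \tag{5}$$

The tuning constants are

$$\tau=n^{-1/(4d)},\qquad K=\lceil\tau^{-1}(\log n)^2\rceil,\qquad w_l=1-\{1-\exp(-\tau l)\}^d,$$

and $\Lambda$ denotes the set of odd $l$ with $3\leqslant l\leqslant K$.

*Step* 1. Take a point $\tilde\theta$ of largest norm in $\Theta_n$, and put $\tilde\xi=\bar X+S^{1/2}\tilde\theta$.

*Step* 2. Form $\tilde\Sigma=\Sigma_n(\tilde\xi)$ and $\tilde Y_i=\tilde\Sigma^{-1/2}(X_i-\tilde\xi)$. For $l\in\Lambda$, let $\hat s_l=\sum_k\{n^{-1}\sum_ih_k(\tilde Y_i)\}h_k$, the outer sum being over indices of total degree $l$.

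*Step* 3. Compute $\hat\Gamma_l$ from $\hat s_l$ as in (5), and put

$$\hat\psi=\sum_{l\in\Lambda}w_lD\hat s_l,\qquad \hat J=\sum_{l\in\Lambda}w_l\hat\Gamma_l,\qquad \hat W=\sum_{l\in\Lambda}w_l^2\hat\Gamma_l.$$

*Step* 4. Set $\hat\xi=\tilde\xi+\tilde\Sigma^{1/2}\hat J^{-1}n^{-1}\sum_i\hat\psi(\tilde Y_i)$, or $\hat\xi=\tilde\xi$ if $\hat J$ is singular. Set $\hat\Sigma=\Sigma_n(\hat\xi)$.

Every step uses the whole sample. We shall also need the midpoint estimator $\xi^\dagger=\bar X+S^{1/2}(\theta_1+\theta_2)/2$, where $\theta_1,\theta_2\in\Theta_n$ are as far apart as possible.

## 3. ASYMPTOTIC PROPERTIES

Throughout, $d$ is fixed and $L=(\log n)^{1/2}$. We first describe the plausible set, in which the true centre corresponds to $\theta_0=S^{-1/2}(\xi-\bar X)$. The Appendix contains the proofs.

**PROPOSITION 1.** *Fix $\gamma>0$. With probability tending to one, uniformly over model* (1)*, we have $\theta_0\in\Theta_n$, and the following hold with nonrandom $o(1)$ terms:*

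(i) *the diameter of $\Theta_n$ is at most $\{\pi+o(1)\}/L$;*

(ii) *if $\theta_1,\theta_2\in\Theta_n$ and $|\theta_1+\theta_2|\geqslant2\gamma/L$, then $|\theta_1-\theta_2|\leqslant n^{-1/2+1/(4\gamma^2)+o(1)}$;*

(iii) *among any three points of $\Theta_n$, two are within $n^{-1/8+o(1)}$ of each other.*

Thus the plausible centres form at most two small clusters. For two centres whose distance is of order $1/L$, parts (i) and (ii) give, to first order, $|\theta_1-\theta_2|\leqslant\pi/L$ and $|\theta_1+\theta_2|\leqslant2^{1/2}/L$. These two inequalities produce $c_d$. The constant is larger for $d\geqslant2$ because the sum and the difference can then be orthogonal.

Let $\mathcal P_n(c)$ be the set of distributions (1) with $|u|\geqslant c/L$. We consider two situations, in both of which $(\xi,\Sigma)$ may vary arbitrarily with $n$:

(A) $s$ is fixed and does not vanish almost everywhere, in which case we put $\kappa=0$;

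(B) $s$ may vary with $n$, and the distribution lies in $\mathcal P_n(c)$ for a fixed $c>c_d$, in which case we put $\kappa=1/(4c^2)$.

Situation (A) allows $u=0$. A limit theorem for every sequence in (B) is a theorem that holds uniformly over $\mathcal P_n(c)$.

**COROLLARY 1.** *Under* (A) *or* (B)*, $|\Sigma^{-1/2}(\tilde\xi-\xi)|=O_p(n^{-1/2+\kappa+\eta})$ for every $\eta>0$.*

The usual derivation of the efficiency bound differentiates $\log f$, which is not possible for general $s$. The next result supplies the bound. A nearby parameter $(\xi',\Sigma')$ is expressed in the coordinates $\Sigma^{-1/2}(\xi'-\xi)$ and $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$.

**PROPOSITION 2.** *If $s$ does not vanish almost everywhere, then*

$$V=\lim_{m\to\infty}\Big(\sum_{3\leqslant l\leqslant m}\Gamma_l\Big)^{-1}$$

*exists. The series $\psi_*=\sum_{l\geqslant3}VDs_l$ converges in $\|\cdot\|$ and has covariance $V$. The efficient influence function in the above coordinates is*

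$$\big\{\psi_*(y),\ \ yy^{\mathrm T}-I-\psi_*(y)u^{\mathrm T}-u\psi_*(y)^{\mathrm T}\big\}. \tag{6}$$

*If $s=0$ almost everywhere, no estimator of $\xi$ is regular at rate $n^{1/2}$.*

Consequently, the centred normal law with the covariance of (6) is a convolution factor of the limit law of every regular estimator. An estimator is efficient precisely when it is asymptotically linear with influence function (6); see van der Vaart (1998, Theorem 25.20 and Lemma 25.23).

Let $\psi$, $J$ and $W$ be the quantities in Step 3 with $s_l$ in place of $\hat s_l$, and put $V_n=J^{-1}WJ^{-1}$. Write

$$\hat a=\Sigma^{-1/2}(\hat\xi-\xi),\qquad \hat B=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I.$$

Let $G$ be a centred Gaussian symmetric matrix, independent of $N$, with the same covariances as $NN^{\mathrm T}$. The following is the main result.

**PROPOSITION 3.** (i) *Under* (A) *or* (B)*, in distribution,*

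$$n^{1/2}\big(V_n^{-1/2}\hat a,\ \hat B+\hat au^{\mathrm T}+u\hat a^{\mathrm T}\big)\to(N,G),$$

$$n(\hat\xi-\xi)^{\mathrm T}\tilde\Sigma^{-1/2}\hat J\hat W^{-1}\hat J\tilde\Sigma^{-1/2}(\hat\xi-\xi)\to\chi^2_d.$$

*Moreover, $|V_n|\leqslant n^{2\kappa+o(1)}$.*

(ii) *Under* (A)*, $V_n\to V$, and $(\hat a,\hat B)$ is asymptotically linear with influence function* (6)*. Hence $(\hat\xi,\hat\Sigma)$ is efficient.*

(iii) *Under* (B)*, suppose also that, for a fixed $M$,*

$$\sum_ll^{d+1}\|s_l\|^2\leqslant M. \tag{7}$$

*Then $V^{-1/2}V_nV^{-1/2}\to I$, so the first limit in* (i) *holds with the efficiency bound $V$ in place of $V_n$.*

Suppose that $d=1$ and that $s$ has a weak derivative with $\|s'\|<\infty$. Then $V^{-1}=\|s-uy\|^2+\|s'-u\|^2$. Writing $\Sigma=\sigma^2$, part (ii) gives the limiting covariance

$$\sigma^2\begin{pmatrix}V&-uV\\-uV&1/2+u^2V\end{pmatrix}$$

for $n^{1/2}(\hat\xi-\xi,\hat\sigma-\sigma)$. This is the matrix in Proposition 2 of Ma & Hart (2007). When $d=1$, fixed bounds on $|s'|$ and $|s''|$ imply (7), so under (B) the efficiency is uniform over their smoothness class with such bounds.

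It remains to show that the threshold cannot be lowered. Let $R_n(c)$ be the infimum of the numbers $r$ for which some estimator $\check\xi$, possibly depending on $c$, satisfies

$$\sup_{\mathcal P_n(c)}\mathrm{pr}\{|\Sigma^{-1/2}(\check\xi-\xi)|>r\}\leqslant1/4.$$

**PROPOSITION 4.** (i) *If $0\leqslant c<c_d$, then*

$$R_n(c)=\{\pi/2+o(1)\}(\log n)^{-1/2},$$

*and $\xi^\dagger$ attains this value. The conclusion persists if* (7) *is imposed with a sufficiently large $M$ depending only on $d$. For $d=1$, it also persists if $s$ is required to be twice differentiable with $|s'|,|s''|\leqslant M$, for $M$ sufficiently large.*

(ii) *If $c>c_d$, then*

$$R_n(c)=n^{-1/2+1/(4c^2)+o(1)},$$

*and $\hat\xi$ attains this exponent.*

Taking $c=0$ gives the exact minimax constant for the whole model. For $d=1$, the minimax error falls from logarithmic order to about $n^{-0.399}$ as $c$ crosses $\pi/2$. The boundary case $c=c_d$ is not settled here. The results are asymptotic, and we make no claim about the computational cost of Step 1.

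## 4. TWO EXAMPLES

Take $d=1$ and $s(y)=\mathrm{sign}(y)$, so that only the upper half of the population is sampled. This function has no square-integrable weak derivative, so $\sum_l\Gamma_l=\infty$ and $V=0$. Proposition 3 gives $\hat\xi-\xi=o_p(n^{-1/2})$. It also gives $\hat\sigma$ the asymptotic variance $\sigma^2/2$ that would be available if $\xi$ were known. The estimator achieves this without being told that $s$ has a jump.

Next take $s(y)=\max\{-1,\min(1,\lambda y)\}$ with $\lambda>0$, and put $p=H(1/\lambda)$. Then

$$u=\lambda(1-p),\qquad V^{-1}=E\{(\lambda|N|-1)_+^2\}+\lambda^2p-2\lambda^2p^2.$$

As $\lambda\to0$, $V^{-1}=\exp[-\{1+o(1)\}/(2\lambda^2)]$. A linear $s$ would carry no efficient information about $\xi$, so the information comes from the tails, where the constraint $|s|\leqslant1$ takes effect. This family determines the exponent in Proposition 4(ii).

## APPENDIX

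### *Technical proofs*

We write $P$ and $P_n$ for integration with respect to the law of $Y$ and the empirical law of $Y_i=\Sigma^{-1/2}(X_i-\xi)$. The data are held fixed when $P$ is applied to a random function. Thus $Pp=\langle p,1+s\rangle$ and $P|p|\leqslant2E|p(N)|$. The constant $C$ may change between occurrences.

*Proof of Proposition* 1. Since $t^{\mathrm T}u=E\{t^{\mathrm T}Ns(N)\}$, we have $|u|^2\leqslant2/\pi$. Uniformly over the model, the sample mean and covariance of the $Y_i$ are within $O_p(n^{-1/2})$ of $u$ and $I-uu^{\mathrm T}$. Therefore

$$|\theta_0|=\frac{|u|}{(1-|u|^2)^{1/2}}+O_p(n^{-1/2}),\qquad|\Sigma^{-1/2}S^{1/2}|\leqslant1+o_p(1),\qquad\max_i|Z_i|=O_p(L). \tag{A1}$$

The leading term of $|\theta_0|$ is less than $1.4$. If $a=\Sigma^{-1/2}S^{1/2}(\theta-\theta_0)$, a change of the direction $t$ turns the ratios (3) into

$$|t^{\mathrm T}(Y_i-a)|\big/\big[P_n\{t^{\mathrm T}(y-a)\}^2\big]^{1/2}. \tag{A2}$$

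For a class of sets of finite Vapnik–Chervonenkis dimension, the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give

$$\sup_A|P_n(A)^{1/2}-P(A)^{1/2}|=O_p(Ln^{-1/2}),$$

uniformly in $P$. Apply this to the sets $\{y:|t^{\mathrm T}y|>x\}$, which have probability $H(x)$ by (2). At $a=0$, the denominator in (A2) is $1+O_p(n^{-1/2})$ uniformly in $t$. Also, $x\,dH^{1/2}(x)/dx$ is bounded. Hence $\theta_0\in\Theta_n$ with probability tending to one.

The rest of the argument is deterministic, on the event that $\theta_0$ satisfies (4) and $\max_i|Z_i|\leqslant\log n-1$. For $\theta\in\Theta_n$, we have $|H_n-H|\leqslant2n^{-1/2}\log n$, and $H_n$ vanishes beyond $\log n$. Let $h$ be even, with $|h'(x)|\leqslant C_h(1+|x|)^k$ for a fixed $k$. Integration by parts gives, uniformly in $t$ and $\theta\in\Theta_n$,

$$\Big|\frac1n\sum_ih\Big[\frac{t^{\mathrm T}(Z_i-\theta)}{\{1+(t^{\mathrm T}\theta)^2\}^{1/2}}\Big]-Eh(N_1)\Big|\leqslant C_hn^{-1/2+o(1)}. \tag{A3}$$

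For $\theta_j\in\Theta_n$ and a unit vector $t$, write $x_j=t^{\mathrm T}\theta_j$, $\sigma_j=(1+x_j^2)^{1/2}$ and $\Delta=|x_1-x_2|$.

First take $t$ parallel to $\theta_1-\theta_2$. If $\Delta>1/L$, put $\omega=\pi/\Delta$. The quantities $\cos\{\omega(t^{\mathrm T}Z_i-x_j)\}$, $j=1,2$, sum to zero. Applying (A3) to $h(x)=\cos(\omega\sigma_jx)$ gives

$$\exp(-\omega^2\sigma_1^2/2)+\exp(-\omega^2\sigma_2^2/2)\leqslant n^{-1/2+o(1)}.$$

Thus, whether or not $\Delta>1/L$,

$$|\theta_1-\theta_2|\leqslant\{\pi+o(1)\}(1+|\theta_1|^2)^{1/2}/L. \tag{A4}$$

In particular, the diameter of $\Theta_n$ is $O(1/L)$.

For (ii), assume that $\theta_1\ne\theta_2$. Let $p$ and $q$ be unit vectors parallel to $\theta_1+\theta_2$ and $\theta_1-\theta_2$, with signs such that $p^{\mathrm T}q\geqslant0$. Take $t=(p+q/L)/|p+q/L|$. Then

$$\Delta\geqslant|\theta_1-\theta_2|/(L+1),\qquad|x_1+x_2|\geqslant2\gamma/(L+1).$$

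Put $m=|x_1+x_2|/(\sigma_1+\sigma_2)$. Since $\sigma_1+\sigma_2\leqslant2+|x_1+x_2|+\Delta$, we have $m\geqslant\{\gamma-o(1)\}/L$. Label the points so that $\sigma_2-\sigma_1=m\Delta\geqslant0$. The triangle inequality gives

$$H_n\{(\sigma_1x+\Delta)/\sigma_2;\theta_2,t\}\leqslant H_n(x;\theta_1,t).$$

At $x=1+1/m$, the argument on the left is $x-m\Delta/\sigma_2$. By (4),

$$H(x-m\Delta/\sigma_2)^{1/2}-H(x)^{1/2}\leqslant2n^{-1/2}\log n.$$

Because $H(x)\leqslant\exp(-x^2/2)$, we have $-dH^{1/2}(x)/dx\geqslant(2\pi)^{-1/2}\exp(-x^2/4)$ for all $x\geqslant0$. It follows that

$$\Delta\leqslant Cm^{-1}n^{-1/2}(\log n)\exp\{(1+1/m)^2/4\}\leqslant n^{-1/2+1/(4\gamma^2)+o(1)},$$

which proves (ii).

If $|\theta_1+\theta_2|\geqslant2/L$, part (ii) with $\gamma=1$ gives a stronger bound than (i). Otherwise $|\theta_1|=O(1/L)$, and (A4) gives (i).

For (iii), choose $t$ so that $|x_i-x_j|\geqslant|\theta_i-\theta_j|/C$ for all three pairs. This is possible because, for large $C$, each inequality fails on less than a third of the sphere. The $t^{\mathrm T}Z_i$ have sample mean zero and sample variance one, so

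$$n^{-1}\sum_i(t^{\mathrm T}Z_i-x)^4-3(1+x^2)^2=b_0+b_1x-2x^4$$

for some $b_0$ and $b_1$. By (A3), this polynomial is at most $n^{-1/2+o(1)}$ in absolute value at $x_1,x_2,x_3$. Let $g>0$ be the smallest gap between these points. The second divided difference is then at most $g^{-2}n^{-1/2+o(1)}$ in absolute value. It equals $-\sum_jx_j^2-(\sum_jx_j)^2$, whose absolute value is at least $g^2$. Hence $g\leqslant n^{-1/8+o(1)}$. □

*Proof of Corollary* 1. Under (B), the choice of $\tilde\theta$ and (A1) give $|\tilde\theta|\geqslant|\theta_0|\geqslant\{c-o_p(1)\}/L$, with probability tending to one. If $d\geqslant2$, the parallelogram identity and Proposition 1(i) yield

$$L^2|\tilde\theta+\theta_0|^2\geqslant4c^2-\pi^2-o_p(1),$$

and $4c^2-\pi^2>2$. If $d=1$, the two points have the same sign, because $2c>\pi$. In that case $L|\tilde\theta+\theta_0|\geqslant2c-o_p(1)$.

In both cases Proposition 1(ii) applies with some $\gamma>2^{-1/2}$, and gives $|\tilde\theta-\theta_0|=o_p(1/L)$. Hence $L|\tilde\theta+\theta_0|\geqslant2c-o_p(1)$. Apply Proposition 1(ii) again, with any $\gamma<c$, and use (A1).

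Under (A), the bounded function $s$ is not linear, so $s_l\ne0$ for some odd $l\geqslant3$. Let $\mathrm{He}_l$ be the monic univariate Hermite polynomial. The functions $\mathrm{He}_l(t^{\mathrm T}y)$, $|t|=1$, span the Hermite polynomials of degree $l$. Therefore $E\,\mathrm{He}_l(t^{\mathrm T}Y)\ne0$ on a nonempty open set of unit vectors, which contains a basis.

For $t$ in this basis, put

$$g_n(x)=P_n\mathrm{He}_{l+1}\big[(t^{\mathrm T}y-x)/\{P_n(t^{\mathrm T}y-x)^2\}^{1/2}\big].$$

This is a smooth function of $x$ and finitely many sample moments. Thus $g_n'$ converges in probability, uniformly near zero, to a continuous function. The value of that limit at zero is $-(l+1)E\,\mathrm{He}_l(t^{\mathrm T}Y)\ne0$. The denominator makes no contribution, since $E\{N_1\mathrm{He}_l(N_1)\}=0$.

Let $\tilde a=\Sigma^{-1/2}(\tilde\xi-\xi)$, which is $o_p(1)$ by Proposition 1(i). By (A2) and (A3), both $|g_n(0)|$ and $|g_n(t^{\mathrm T}\tilde a)|$ are at most $n^{-1/2+o(1)}$, with probability tending to one. The mean value theorem gives the same bound for $|t^{\mathrm T}\tilde a|$, and hence for $|\tilde a|$. □

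*Proof of Proposition* 2. Take $\xi=0$ and $\Sigma=I$. We first record an identity. Let $p$ be an even polynomial orthogonal to all polynomials of degree at most two. For any matrix $B$, property (2) and adjointness give

$$Pp=0,\qquad P\{(By)^{\mathrm T}\nabla p\}=0,\qquad P(\partial_jp)=\sum_{l\geqslant3}\langle p,D_js_l\rangle. \tag{A5}$$

For the middle equality, note that $y_i\partial_jp$ is even and $\langle\partial_jp,y_i\rangle=\langle p,D_jy_i\rangle=0$.

If $s\ne0$, some $s_l$ with $l\geqslant3$ is nonzero. By (5), the matrices $V_{(m)}=(\sum_{3\leqslant l\leqslant m}\Gamma_l)^{-1}$ exist for large $m$ and decrease to a limit $V$. Put $\psi_{(m)}=V_{(m)}\sum_{3\leqslant l\leqslant m}Ds_l$. For $k\geqslant m$, we have $\langle\psi_{(m)},\psi_{(k)}^{\mathrm T}\rangle=V_{(k)}$. The sequence is therefore Cauchy, and its limit has covariance $V$. Comparing Hermite components identifies the limit as $\psi_*$.

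Consider a path in the model that is differentiable in quadratic mean with score $g$, and along which $(\xi_t,\Sigma_t)$ has derivative $(a,B)$. Moments of every order are bounded along the path. We may therefore differentiate the identity $E_tp\{\Sigma_t^{-1/2}(X-\xi_t)\}=Ep(N)$ for even polynomials $p$. Using (A5), we obtain

$$P(\psi_{(m)}g)=a,\qquad P\{(yy^{\mathrm T}-I)g\}=B+au^{\mathrm T}+ua^{\mathrm T}.$$

Letting $m\to\infty$ shows that (6) is a gradient. To prove that it is the efficient one, we construct a linear space of scores containing its coordinates.

Let $B$ be symmetric, and let $a$ satisfy $\sum_la^{\mathrm T}\Gamma_la<\infty$. Then $\ell=\sum_{l\geqslant1}a^{\mathrm T}Ds_l$ converges in $\|\cdot\|$, and $a^{\mathrm T}\nabla(\phi s)=-\phi\ell$ in the sense of distributions. The symmetrization $\bar f_t(y)=\{f(ta+y)+f(ta-y)\}/2$ therefore satisfies

$$\bar f_t(y)=\tfrac12\{\phi(y+ta)+\phi(y-ta)\}-\tfrac12\int_{-t}^t(\phi\ell)(y+va)\,dv. \tag{A6}$$

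Let $g_t$ be the $N(0,I+tB)$ density. Put $m_t(y)=f(ta+y)/\bar f_t(y)$, with $m_t=1$ where $\bar f_t=0$, and define

$$f_t(ta+y)=g_t(y)m_t(y). \tag{A7}$$

This ratio is a population version of the one in equation (7) of Ma & Hart (2007). Since $m_t\geqslant0$ and $m_t(y)+m_t(-y)=2$, the density $f_t$ belongs to (1), with parameters $(ta,I+tB)$.

On the ball $|y|\leqslant|t|^{-1/2}$, the ratio $\phi(y+va)/\phi(y)$ tends to one uniformly in $|v|\leqslant|t|$. By (A6) and continuity of translations in $L^2(dy)$, the restriction of $(\bar f_t-\phi)/(t\phi^{1/2})$ to this ball tends to $-\ell\phi^{1/2}$ in $L^2(dy)$. The factor $\phi^{1/2}/(\bar f_t^{1/2}+\phi^{1/2})$ is bounded and tends to $1/2$ locally in measure. Outside the ball, both $\phi$ and $\bar f_t$ have mass $o(t^2)$. Thus

$$(\bar f_t^{1/2}-\phi^{1/2})/t\to-\ell\phi^{1/2}/2\quad\text{in }L^2(dy).$$

Now $(f_t^{1/2}-f^{1/2})(ta+y)=m_t(y)^{1/2}(g_t^{1/2}-\bar f_t^{1/2})(y)$, where $m_t$ is bounded and tends to $1+s$ locally in measure. Hence (A7) is differentiable in quadratic mean, with score

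$$\ell+\tfrac12(y^{\mathrm T}By-\mathrm{tr}B)=\sum_{l\geqslant3}a^{\mathrm T}Ds_l+\tfrac12(y^{\mathrm T}B'y-\mathrm{tr}B'),\qquad B'=B+au^{\mathrm T}+ua^{\mathrm T}.$$

These scores form a linear space. Each column of $V$ is an admissible $a$, because $\|\psi_*\|<\infty$. The space therefore contains every coordinate of (6).

If $s=0$, the choice $a\ne0$, $B=0$ gives a path with score zero. The $n$-fold products at $t=0$ and $t=n^{-1/2}$ then merge in total variation. The limit law of a regular estimator would have to be invariant under translation by $a$, which is impossible. □

*Proof of Proposition* 3. Write $x_n\lesssim y_n$ when $|x_n|=O_p(n^\eta y_n)$ for every $\eta>0$. In particular, $K\leqslant K^d\lesssim n^{1/4}$.

We begin with a lower bound for $W$. Put $\rho^2=\sum_{l\in\Lambda}w_l^2\|s_l\|^2$. Under (A), $\rho$ is bounded away from zero for large $n$. Under (B), use the Ornstein–Uhlenbeck operator

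$$Q_ts(y)=E\,s\big[\exp(-t)y+\{1-\exp(-2t)\}^{1/2}N\big]=\sum_l\exp(-tl)s_l(y).$$

Since $w_l\geqslant\exp(-\tau l)$ and $|Q_\tau s|\leqslant1$,

$$\rho^2+\exp(-2\tau K)\geqslant\|Q_\tau s-\exp(-\tau)u^{\mathrm T}y\|^2\geqslant E\big[\{\exp(-\tau)c|N_1|/L-1\}_+^2\big]=n^{-1/(2c^2)+o(1)}.$$

In both situations $\kappa<1/\pi^2<1/9$. By (5), for large $n$,

$$J\geqslant W\geqslant\rho^2I,\qquad\rho\geqslant n^{-\kappa-o(1)}\geqslant n^{-1/9}. \tag{A8}$$

Hence $V_n\leqslant J^{-1}\leqslant\rho^{-2}I$, which is the asserted bound on $V_n$.

Next we examine the residuals. Let $\tilde a=\Sigma^{-1/2}(\tilde\xi-\xi)$ and $A=\{P_n(y-\tilde a)^{\otimes2}\}^{-1/2}$. Then $\tilde\Sigma^{-1/2}=OA\Sigma^{-1/2}$ for an orthogonal matrix $O$. Each Hermite degree is invariant under orthogonal maps, so $O$ cancels from $\hat\xi$ and from the quadratic form in (i). We may therefore calculate with

$$\tilde Y_i=Y_i+v(Y_i),\qquad v(y)=(A-I)y-A\tilde a.$$

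Define $Up(y)=p\{y+v(y)\}$. Step 4 becomes

$$\hat JA(\hat a-\tilde a)=P_nU\hat\psi \tag{A9}$$

whenever $\hat J$ is nonsingular; (A15) below shows that this has probability tending to one. By Corollary 1,

$$\varepsilon=|A-I|+|A\tilde a|\lesssim n^{-7/18}.$$

Let $\mathcal Q$ be the space of polynomials of degree at most $K+1$. On $\mathcal Q$, the operators $\partial_i$ and $y_j\partial_i=(D_j+\partial_j)\partial_i$ have norms $O(K^{1/2})$ and $O(K)$. For $0\leqslant t\leqslant1$ and small $\varepsilon$, the matrix logarithm expresses $y\mapsto y+tv(y)$ as the time-one flow of an affine vector field with coefficients $O(\varepsilon)$. Composition with this map is therefore the exponential of an operator on $\mathcal Q$ of norm $O(K\varepsilon)=o_p(1)$.

This gives the first of the following bounds. The other two follow from Taylor's formula with integral remainder and the Cauchy–Schwarz inequality. With probability tending to one, for all $p\in\mathcal Q$,

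$$\begin{gathered}\|Up-p\|\leqslant CK\varepsilon\|p\|,\qquad|P(Up-p)|\leqslant CK^{1/2}\varepsilon\|p\|,\\ |P(Up-p-v^{\mathrm T}\nabla p)|\leqslant CK\varepsilon^2\|p\|.\end{gathered} \tag{A10}$$

Define $e\in\mathcal Q$ by $\langle e,p\rangle=(P_n-P)p$. For nonrandom $p$, we have $E\langle e,p\rangle^2\leqslant2\|p\|^2/n$. As $\dim\mathcal Q\lesssim n^{1/4}$, it follows that $\|e\|\lesssim n^{-3/8}$.

Put $r=\sum_{l\in\Lambda}s_l$ and $\hat r=\sum_{l\in\Lambda}\hat s_l$. If all Hermite components of $p$ have degrees in $\Lambda$, then

$$\langle\hat r-r,p\rangle=\langle e,Up\rangle+P(Up-p). \tag{A11}$$

Let $\psi^\circ=W^{-1/2}\psi$, whose coordinates are orthonormal, and let $\hat\psi^\circ=W^{-1/2}\hat\psi$. From (A8), (A10) and (A11),

$$\|\hat r-r\|\lesssim n^{-19/72},\qquad\|D(\hat r-r)\|\lesssim n^{-5/36},\qquad\|\hat\psi^\circ-\psi^\circ\|\lesssim n^{-1/36}. \tag{A12}$$

We now expand the right side of (A9). Its centred part, after multiplication by $W^{-1/2}$, is

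$$(P_n-P)U\hat\psi^\circ=P_n\psi^\circ+\langle e,U\hat\psi^\circ-\hat\psi^\circ\rangle+W^{-1/2}\langle e,\hat\psi-\psi\rangle. \tag{A13}$$

The second term is $\lesssim\|e\|K\varepsilon\lesssim n^{-37/72}$.

For the third term, let $T$ multiply the component of degree $l$ by $w_l$ for $l\in\Lambda$ and remove all other components. The $j$th coordinate of $\langle e,\hat\psi-\psi\rangle$ is $\langle\hat r-r,q\rangle$, where $q=T\partial_je$ and $\|q\|\lesssim n^{-1/4}$. By (A10) and (A11), this coordinate equals

$$\langle e,Uq\rangle+P(v^{\mathrm T}\nabla q)+O_p(K\varepsilon^2\|q\|).$$

The first and last terms are $\lesssim n^{-5/8}$. The middle term is a combination of the finitely many quantities $P(\partial_iq)$ and $P(y_k\partial_iq)$, with coefficients $O(\varepsilon)$. Each of these quantities is the value at $e$ of a nonrandom linear functional of norm $O(K)$, and so is $O_p(Kn^{-1/2})$. The middle term is therefore $\lesssim n^{-23/36}\leqslant n^{-5/8}$. By (A8), the third term of (A13) is $\lesssim n^{-5/8+1/9}=n^{-37/72}$.

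For the remaining part, (A5), (A10) and (A12) give

$$PU\hat\psi^\circ=-\langle\hat\psi^\circ,(Dr)^{\mathrm T}\rangle A\tilde a+O_p(K\varepsilon^2)=-W^{-1/2}\hat JA\tilde a+o_p(n^{-1/2}).$$

Here we used $\hat J=\langle\hat\psi,(D\hat r)^{\mathrm T}\rangle$ and the fact that $K\varepsilon^2$ and $\varepsilon\|D(\hat r-r)\|$ are both $\lesssim n^{-19/36}$. Substitution into (A9) yields

$$W^{-1/2}\hat JA\hat a=P_n\psi^\circ+o_p(n^{-1/2}). \tag{A14}$$

To replace $\hat JA$ by $J$, use the identity

$$\hat J-J=\langle\hat\psi,\{D(\hat r-r)\}^{\mathrm T}\rangle+\langle D(\hat r-r),\psi^{\mathrm T}\rangle.$$

It gives $|W^{-1/2}(\hat J-J)W^{-1/2}|\lesssim n^{-1/36}$. Also, $|W^{-1/2}\hat J(A-I)W^{-1/2}|\lesssim K^{1/2}\varepsilon/\rho\lesssim n^{-11/72}$. Since $W^{-1/2}JW^{-1/2}\geqslant I$,

$$W^{-1/2}\hat JA=\{I+o_p(1)\}W^{-1/2}J. \tag{A15}$$

For the central limit theorem, replace $\psi$ by $\psi^\infty=\sum_{l\geqslant3}w_lDs_l$. Because $w_l\leqslant d\exp(-\tau l)$, the norm of their difference decreases faster than every power of $n$. The function $\sum_{l\geqslant3}w_ls_l$ is a fixed linear combination of $Q_\tau s,\ldots,Q_{d\tau}s$, minus $w_1u^{\mathrm T}y$. Gaussian integration by parts gives $|\nabla Q_ts|\leqslant t^{-1/2}$. Consequently,

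$$|W^{-1/2}\psi^\infty(y)|\leqslant Cn^{1/9+1/8}(1+|y|^2),$$

and this function has fourth moment $O(n^{17/18})=o(n)$. It is even and orthogonal to polynomials of degree at most two. Property (2) and Lyapunov's theorem now give

$$n^{1/2}P_n(\psi^\circ,\ yy^{\mathrm T}-I)\to(N,G)$$

in distribution. By (A14) and (A15),

$$W^{-1/2}J\hat a=P_n\psi^\circ+o_p(n^{-1/2}). \tag{A16}$$

In particular, $|\hat a|=O_p(n^{-7/18})$. Expanding $\hat B=P_n(y-\hat a)^{\otimes2}-I$ then gives

$$\hat B+\hat au^{\mathrm T}+u\hat a^{\mathrm T}=P_n(yy^{\mathrm T}-I)+o_p(n^{-1/2}). \tag{A17}$$

The matrices $V_n^{-1/2}$ and $W^{-1/2}J$ differ by a nonrandom orthogonal factor on the left, so the first limit in (i) follows. The second follows from (A14), because (A12) implies that $W^{-1/2}\hat WW^{-1/2}\to I$ in probability.

For (ii), note that $\langle J^{-1}\psi,\psi_*^{\mathrm T}\rangle=V$. Hence $J^{-1}\psi-\psi_*$ has covariance $V_n-V\geqslant0$. For every large fixed $m$, and all $n$ with $K\geqslant m$,

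$$V\leqslant V_n\leqslant J^{-1}\leqslant w_m^{-1}V_{(m)}.$$

As $w_m\to1$, we obtain $V_n\to V$ and $\|J^{-1}\psi-\psi_*\|\to0$. Equations (A16) and (A17) give the asserted linear expansion.

For (iii), the sum $\Gamma=\sum_{l\geqslant3}\Gamma_l$ is finite and $V=\Gamma^{-1}$. We have $1-w_l\leqslant(\tau l)^d$ for all $l$, and $1\leqslant(\tau l)^d$ for $l>K$. By (5) and (7),

$$0\leqslant\Gamma-J\leqslant2Mn^{-1/4}I.$$

Since $J\geqslant n^{-2/9}I$ by (A8), it follows that $V\leqslant V_n\leqslant J^{-1}\leqslant\{1+o(1)\}V$. □

*Proof of Proposition* 4. The upper bound in (ii) follows from Proposition 3(i). For the upper bound in (i), apply Proposition 1(iii) to $\theta_0$ and the two points that define $\xi^\dagger$. Either $\theta_0$ is within $n^{-1/8+o(1)}$ of one of them, or the diameter of $\Theta_n$ is that small. In both cases the midpoint is within $\{\pi/2+o(1)\}/L$ of $\theta_0$. Now use (A1).

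For the lower bounds we use Le Cam's two-point argument. Suppose that two densities in the class satisfy

$$\int(f_+^{1/2}-f_-^{1/2})^2=o(n^{-1}), \tag{A18}$$

and that their centres tend to zero and their scatter matrices to $I$. Their $n$-fold products merge in total variation. Hence $R_n(c)$ is at least $1/2-o(1)$ times the distance between the centres. By the Cauchy–Schwarz inequality, the two expectations of any fixed polynomial also differ by $o(n^{-1/2})$.

*Lower bound in* (ii). It suffices to take $d=1$, since independent standard normal coordinates can be appended. Fix $c'>c$ and $0<\gamma<1/(4c'^2)$. Let $f=\phi(1+s)$, where $s$ is the second example of §4 with $\lambda=c'/L$. Compare $f$ with the density $f_t$ in (A7), taking $a=1$, $B=-2\lambda$ and $t=n^{-1/2+\gamma}$.

In this case $\ell=Ds=\lambda(y^2-1)+\ell_0$, where $|\ell_0|\leqslant\lambda(1+y^2)1_{\{|y|\geqslant1/\lambda\}}$. By (A6), $g_t-\bar f_t$ is the sum of

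$$g_t(y)-\tfrac12\{\phi(y+t)+\phi(y-t)\}+\frac\lambda2\int_{-t}^t\phi''(y+v)\,dv$$

and $\tfrac12\int_{-t}^t(\phi\ell_0)(y+v)\,dv$. The first expression and its derivative in $t$ vanish at $t=0$. Its norm in $L^2(dy/g_t)$ is therefore $O(t^2)$. The squared norm of the second is at most $t^2\exp[-\{1-o(1)\}/(2\lambda^2)]$. Hence

$$\int(f_t^{1/2}-f^{1/2})^2=\int(g_t^{1/2}-\bar f_t^{1/2})^2\leqslant\int\frac{(g_t-\bar f_t)^2}{g_t}\leqslant Ct^4+t^2n^{-1/(2c'^2)+o(1)}=o(n^{-1}).$$

Both densities have selection bias $\lambda\{1+o(1)\}$, so both lie in $\mathcal P_n(c)$ for large $n$. Their centres are $n^{-1/2+\gamma}$ apart. Since $\gamma$ can be taken arbitrarily close to $1/(4c^2)$, part (ii) follows.

*Lower bound in* (i). Choose $0<\alpha<\pi/2$ and $b\in\mathbb R^{d-1}$ such that $|b|^2<1/2$ and $\alpha^2+|b|^2>c^2$. When $d=1$, take $b=0$ and omit the remaining coordinates. Since $c<c_d$, the number $\alpha$ can be arbitrarily close to $\pi/2$. Fix $0<\eta<1/2$ with $(1-2\eta)^2>2|b|^2$. Write $y=(y_1,y')$, and put

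$$\delta=\alpha/L,\qquad\mu=b/L,\qquad\lambda=\mu^{\mathrm T}y',\qquad x_1=y_1-(1-\lambda)\delta.$$

For $|\lambda|\leqslant1$, define

$$q_\lambda(x)=2\sum_{j\geqslant0}\big[\phi\{x+(4j+1-\lambda)\delta\}-\phi\{x+(4j+3+\lambda)\delta\}\big]. \tag{A19}$$

Telescoping gives

$$q_\lambda(x)+q_{-\lambda}(x+2\delta)=2\phi\{x+(1-\lambda)\delta\}. \tag{A20}$$

The difference $\Omega_\lambda(x)=q_\lambda(x)-q_\lambda(-x)$ is the sum (A19) extended over all integers $j$. By Poisson summation,

$$\sum_{j\in\mathbb Z}\phi(x+4j\delta)=\frac1{4\delta}\sum_{k\in\mathbb Z}\exp\Big(-\frac{\pi^2k^2}{8\delta^2}\Big)\cos\Big(\frac{\pi kx}{2\delta}\Big).$$

The constant terms cancel in $\Omega_\lambda$, and $\pi^2/(8\alpha^2)>1/2$. Thus, for some $\nu>0$, the function $\Omega_\lambda(x)$ and each fixed partial derivative in $(x,\lambda)$ are uniformly $O(n^{-1/2-\nu})$.

Put $F(y)=q_\lambda(x_1)/\phi(y_1)-1$. If $|\lambda|\leqslant1-\eta$ and $y_1\geqslant-\eta\delta$, then $q_\lambda(x_1)/2$ is an alternating series with decreasing terms, the first being $\phi(y_1)$. Hence $|F(y)|\leqslant1$ there.

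Take a smooth even function $\zeta$ with values in $[0,1]$, equal to one on $[-1+2\eta,1-2\eta]$ and zero outside $(-1+\eta,1-\eta)$. Take $\chi(x)=\chi_0\{x/(\eta\delta)\}$, where $\chi_0$ is smooth and nondecreasing, vanishes on $(-\infty,-1]$, and satisfies $\chi_0(x)+\chi_0(-x)=1$. Then

$$s(y)=\zeta(\lambda)\{\chi(y_1)F(y)-\chi(-y_1)F(-y)\}$$

is smooth and odd, with $|s|\leqslant1$.

Let $Y$ have density $\phi(1+s)$. Let $f_-$ be the density of $(Y_1-\delta+\delta\mu^{\mathrm T}Y',\,Y')$, and put $f_+(x_1,x')=f_-(-x_1,x')$. Both densities belong to (1), with $s$ composed with an orthogonal map. Their centres are $(-\delta,0)$ and $(\delta,0)$, and their scatter matrices tend to $I$.

We verify (A18). By (A20), $\phi(y_1)\{1-F(-y)\}=q_\lambda(-x_1)$. On the region $|\lambda|\leqslant1-2\eta$, therefore,

$$f_-(x_1,y')=\phi(y')\{\chi(y_1)q_\lambda(x_1)+\chi(-y_1)q_\lambda(-x_1)\}.$$

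If also $|x_1|\geqslant2\delta$, this equals $\phi(y')q_\lambda(|x_1|)$, so $f_-=f_+$.

If $|x_1|<2\delta$, both $f_-/\phi(y')$ and $f_+/\phi(y')$ lie between $q_\lambda(x_1)$ and $q_\lambda(-x_1)$. These two values are at least $\delta/C$. Indeed, for $|x|\leqslant2\delta$ every bracket in (A19) is nonnegative, and one with $x+(4j+2)\delta\in[1,2]$ is at least $\delta/C$. The strip thus contributes at most $C\sup|\Omega_\lambda|^2=o(n^{-1})$ to (A18).

By (2), the remaining region $|\lambda|>1-2\eta$ has probability $H\{(1-2\eta)L/|b|\}=o(n^{-1})$ under either density; it is empty if $b=0$. This proves (A18).

Next we check the selection bias $u=E(Y)=(u_1,u')$. The polynomials $x_1$ and $x_1x'$ have opposite expectations under $f_-$ and $f_+$. By (A18), these expectations are $o(n^{-1/2})$. Using $E(YY^{\mathrm T})=I$, we obtain

$$u_1-\delta+\delta\mu^{\mathrm T}u'=o(n^{-1/2}),\qquad\delta(\mu-u')=o(n^{-1/2}).$$

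Hence $L^2|u|^2\to\alpha^2+|b|^2>c^2$, so both densities lie in $\mathcal P_n(c)$ for large $n$. Therefore $\liminf LR_n(c)\geqslant\alpha$, and we let $\alpha\uparrow\pi/2$.

Finally we check the smoothness assertions. As $s$ is odd, it suffices to consider $y_1\geqslant0$, where

$$s(y)=\zeta(\lambda)\{F(y)-\chi(-y_1)\Omega_\lambda(x_1)/\phi(y_1)\}.$$

The second term in braces is supported on $y_1\leqslant\eta\delta$, and it tends uniformly to zero together with each fixed derivative. Derivatives of $\zeta(\mu^{\mathrm T}y')$ of positive order also tend uniformly to zero. With $k(x,y_1)=\exp(-xy_1-x^2/2)$,

$$1+F(y)=2\sum_{j\geqslant0}\big[k(4j\delta,y_1)-k\{(4j+2+2\lambda)\delta,y_1\}\big].$$

The $m$th derivative in $y_1$ is bounded by twice the total variation of $x\mapsto x^mk(x,y_1)$ on $[0,\infty)$. This function is unimodal and bounded uniformly in $y_1\geqslant0$, so the derivative is bounded by a constant $C_m$. A derivative of order $m$ that involves $\lambda$ carries a factor $\delta$, and comparison with a Riemann sum bounds it by $C_m(1+y_1)^m$.

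For large $n$, all derivatives of $s$ of order at most $d+1$ thus have $\|\cdot\|$-norm bounded by a constant depending only on $d$. Since

$$\|\nabla^ms\|^2=\sum_ll(l-1)\cdots(l-m+1)\|s_l\|^2,$$

condition (7) follows, and it is unchanged by orthogonal maps. When $d=1$ there are no derivatives in $\lambda$, so $|s'|$ and $|s''|$ are bounded by an absolute constant. □
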